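\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Error and Critical Window Length for Recovering Gaussian Signals from Noisy STFT Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery (up to global phase) of a one- or two-dimensional signal with $N$ i.i.d.\ standard complex Gaussian entries from its squared short-time Fourier transform (STFT) magnitude. The window has unit norm, all time-frequency shifts are observed, the noise is white Gaussian with variance $N/\lambda$, and $N\to\infty$ with $\lambda$ fixed. We obtain three results. First, for explicit cubic-phase windows of sufficient length, the smallest possible relative mean squared error tends to $\min(1,1/\lambda)$, and an efficient algorithm comes arbitrarily close to it. Second, when $\lambda\ge20$, no window and no estimator can do better. Third, for $\lambda\geq 20$ this error is attainable with windows of side $W$ if and only if $W/W_c\to\infty$, where $W_c=\sqrt N$ in one dimension and $W_c=\sqrt{\log N}$ in two. For cubic-phase windows this equivalence holds for every $\lambda>1$. If $W/W_c\to0$, then for every fixed $\lambda$ no estimator is asymptotically better than the zero vector.
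\end{abstract}

\section{Introduction}

In ptychography and in speech processing, a signal has to be reconstructed from the magnitude of its STFT. The user often chooses the window, and the measurements are noisy. It is therefore natural to ask how small the error can be, which windows and algorithms achieve it, and how short these windows may be.

In \cite{BE}, Bendory and Eldar showed that a Fourier transform of the data decouples the problem into circulant linear systems. Their least-squares (LS) algorithm inverts these systems and extracts a principal eigenvector. It needs a window longer than half the signal, and they describe a trade-off between robustness and restrictions on the window. Later work gave guarantees for shorter windows, using semidefinite programming \cite{JEH}, non-convex optimization \cite{BEB} and angular synchronization \cite{IPSV,PS}. Worst-case instability was quantified in \cite{IMP,AG}, and windows with a well-conditioned linear step were recently constructed in \cite{ZW,Li}. These works do not identify the optimal error. Exact thresholds and errors are known for dense random measurement matrices \cite{MM,BKMMZ,MLKZ}, but their proofs rely on randomness that the STFT does not have.

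In this paper we determine the optimal error for a Gaussian signal in additive Gaussian noise, with maximal overlap between adjacent windows. It is expressed through the ratio $\lambda$ between the number of measurements per unknown and the noise variance.

Our first result, Theorem \ref{th:lower}, is a lower bound for all estimators. For $\lambda\ge20$, the asymptotic relative error is at least $1/\lambda$ whatever the window is. For windows with a spread-out ambiguity function, the bound $\min(1,1/\lambda)$ holds for every $\lambda$. The theorem also shows that values of the ambiguity function close to one limit the accuracy. This rules out short windows, and Gaussian windows of any width.

Our second result, Theorem \ref{th:upper}, shows that Algorithm \ref{alg} comes arbitrarily close to the bound for sufficiently long windows with small ambiguity sidelobes. The algorithm multiplies by the adjoints of the circulant matrices of \cite{BE} instead of inverting them, so zeros of the ambiguity function do no harm. It then computes local eigenvectors and aligns their phases by LS. Together, the two theorems locate the critical window side at $\sqrt N$ for one-dimensional signals and at $\sqrt{\log N}$ for images (Corollary \ref{cor:main}).

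The proofs build on several earlier ideas. The value $\min(1,1/\lambda)$ is the one known for the spiked Wigner model with a Gaussian prior \cite{LM}. Our lower bound applies Bessel's inequality in the underlying independent variables, as Sohn and Wein \cite{SW} do for low-degree estimators, and combines it with an identity of Mermin--Wagner type \cite{MW}. The role of the dimension in synchronization was studied in \cite{AMMSS}. The local analysis follows the resolvent method for spiked matrices \cite{BGN} and uses intrinsic freeness \cite{Tropp,BBvH}, which was applied to other spiked models in \cite{BCSvH}. Phase alignment of overlapping frames in ptychography appears in \cite{MTW}.

Section \ref{sec:form} sets up the model. Section \ref{sec:pr} proves the lower bound and analyzes the algorithm. Section \ref{sec:win} constructs optimal windows, and Section \ref{sec:con} lists the questions that remain open.

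\section{Problem Formulation}\label{sec:form}

Let $d\in\{1,2\}$ and $N=n^d$. Vectors in $\mathbb C^N$ are indexed by $\mathbb Z_n^d$, and $e(t)=e^{2\pi\ii t}$. For $a=(k,l)\in\mathbb Z_n^d\times\mathbb Z_n^d$, let
\[
(\pi_ay)[i]=e(l\cdot i/n)\,y[i-k].
\]
These unitary matrices form an orthogonal basis of $\mathbb C^{N\times N}$. They satisfy $\pi_a\pi_b=\omega(a,b)\pi_b\pi_a$, where $\omega$ is a nondegenerate antisymmetric bicharacter.

A window is a unit vector $g\in\mathbb C^N$. Put $g_\mu=\pi_\mu g$ and $P_\mu=g_\mu g_\mu^*$. Up to reflecting and conjugating $g$, the numbers $|g_\mu^*x|$ are the STFT magnitudes of \cite{BE} with hop $L=1$. We observe $|g_\mu^*x|^2+\sigma z_\mu$ for all $N^2$ values of $\mu$, where $x\sim\mathcal{CN}(0,I)$ and the $z_\mu\sim\mathcal N(0,1)$ are independent of each other and of $x$. After division by $\sigma$, the data are
\begin{equation}\label{eq:meas}
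Y_\mu=\theta N^{-1/2}x^*P_\mu x+z_\mu,\qquad \theta=\sqrt\lambda,\qquad\lambda=N/\sigma^2 .
\end{equation}
Our goal is to find
\[
\Err(g)=\inf_{\hat x}\frac1N\,\E\min_\phi\|x-e^{\ii\phi}\hat x(Y)\|^2,
\]
where the infimum is over all measurable estimators. The zero estimator gives $\Err(g)\le1$. Limits are taken as $N\to\infty$ with $\lambda$ fixed, and the window depends on $N$.

Let $w_a=|g^*\pi_ag|^2$ be the squared modulus of the ambiguity function, and let $p_a=w_a/N$. Then $w_{-a}=w_a$ and $\sum_ap_a=1$. Expanding $P_\mu=N^{-1}\sum_a(g^*\pi_a^*g)\,\omega(\mu,a)\pi_a$ and summing over $\mu$, we get
\begin{equation}\label{eq:two}
\frac1N\sum_\mu P_\mu=I,\qquad \frac1N\sum_\mu P_\mu\otimes P_\mu=\sum_ap_a\,\pi_a\otimes\pi_a^* .
\end{equation}
Since $P_\mu XP_\mu=\tr(P_\mu X)P_\mu$, it follows that
\begin{equation}\label{eq:Phi}
\Phi(X):=\frac1N\sum_\mu P_\mu XP_\mu=\sum_ap_a\pi_aX\pi_a^*=\sum_ap_a\tr(\pi_a^*X)\pi_a .
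\end{equation}
Taking $X=\pi_b$ gives
\begin{equation}\label{eq:self}
\Phi(\pi_b)=w_b\pi_b,\qquad \sum_ap_a\omega(a,b)=w_b .
\end{equation}
The \emph{matched filter} is the matrix
\begin{equation}\label{eq:M}
M=N^{-1/2}\sum_\mu Y_\mu P_\mu=\theta\,\Phi(xx^*)+Z,\qquad Z=N^{-1/2}\sum_\mu z_\mu P_\mu .
\end{equation}
It is a sufficient statistic, and $\E\, Z\otimes Z$ is the tensor in \eqref{eq:two}. Up to scaling, the LS matrix of \cite{BE} is $\Phi^{-1}(M)$.

We use the following notation. The standard basis is $(\delta_i)$, the entrywise product is $\circ$, and $\mathsf F$ is the flip $y\otimes y'\mapsto y'\otimes y$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. A term $o_P(1)$ tends to zero in probability. For $h\ge1$, let
\[
\kappa=\frac1N\sum_aw_a^2\le1,\qquad R_h=\sum_a\frac{w_a^2}{N(1-w_a)+h},\qquad
W_c=\begin{cases}\sqrt N,&d=1,\\ \sqrt{\log N},&d=2.\end{cases}
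\]

\section{Optimal Phase Retrieval from STFT Magnitude}\label{sec:pr}

\subsection{A Lower Bound for Arbitrary Windows}

The parameter $\kappa$ is small when the ambiguity function is spread out, and $R_h$ is large when many of its values are close to one. These two parameters restrict the accuracy of every estimator.

\begin{theorem}\label{th:lower}
Fix $\lambda>0$ and any sequence of windows.
\begin{enumerate}
\item $\liminf\Err(g)\ge1-e^{-1/\lambda}$.
\item If $R_1\to\infty$, then $\Err(g)\to1$.
\item If $\lambda\ge20$ or $\kappa\to0$, then $\liminf\Err(g)\ge\min(1,1/\lambda)$.
\item Under the hypothesis of part 3, suppose that $\lambda>1$ and $\Err(g)\to1/\lambda$. Then $\kappa\to0$, and $\limsup R_h\le C_\lambda/h$ for every $h\ge1$, where $C_\lambda$ depends only on $\lambda$.
\end{enumerate}
\end{theorem}

The proof requires two lemmas.

\begin{lemma}\label{lem:block}
For any coefficients $c_a$, the operator $\sum_ac_a\pi_a\otimes\pi_a^*$ preserves each of the $N$ subspaces $\operatorname{span}\{\delta_i\otimes\delta_{j-i}:i\in\mathbb Z_n^d\}$. Its restriction to each has Frobenius norm at most $2(N\sum_a|c_a|^2)^{1/2}$.
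\end{lemma}
\begin{proof}
The image of $\delta_i\otimes\delta_{j-i}$ is $\sum_k\hat c_k(2i+k-j)\,\delta_{i+k}\otimes\delta_{j-i-k}$, where $\hat c_k(m)=\sum_lc_{(k,l)}e(l\cdot m/n)$. The map $i\mapsto2i$ is at most four-to-one, so Parseval's identity gives the bound.
\end{proof}

Define the Wick powers of $Z$ by $U_0=I$ and $U_{r+1}=N^{-1/2}\sum_\mu P_\mu(z_\mu-\partial_{z_\mu})U_r$. Equivalently,
\[
U_r=N^{-r/2}\sum_{\mu_1,\dots,\mu_r}{:}z_{\mu_1}\cdots z_{\mu_r}{:}\;P_{\mu_1}\cdots P_{\mu_r},
\]
where the colons denote the Wick product. The matrix $U_r$ is Hermitian, and its entries lie in the $r$th Gaussian chaos of $z$. Let $m_r=N^{-1}\E\tr U_r^2$, so that $m_0=m_1=1$.

\begin{lemma}\label{lem:mom}
We have $m_r\le1+(r!-1)\kappa$ and $m_r\le1+\sum_{t=2}^rt^{2r}(2\sqrt\kappa)^t$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_r$ be independent with law $p$. Wick's formula and \eqref{eq:two} give
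\[
m_r=\sum_{\tau\in S_r}\frac1N\E\tr\big[\pi_{a_1}\cdots\pi_{a_r}(\pi_{a_{\tau(1)}}\cdots\pi_{a_{\tau(r)}})^*\big]
=\sum_{\tau\in S_r}\E\prod\omega(a_i,a_j).
\]
The product is over the pairs $i<j$ that appear in reversed order in $\tau$. The identity permutation contributes $1$.

Suppose that $\tau$ has a decreasing subsequence of length $t\ge2$. Conditioning on the variables outside this subsequence leaves, up to a unimodular factor,
\[
\E\prod_{i\le t}\chi_i(b_i)\prod_{i<j\le t}\omega(b_i,b_j),
\]
where the $\chi_i$ are characters and the $b_i$ are independent with law $p$. For $t=2$, \eqref{eq:self} bounds its modulus by $\sum_bp_bw_{b+c}\le\kappa$ for some $c$. This proves the first inequality.

For general $t$, we have $\prod_{i<j}\omega(b_i,b_j)=N^{-1}\tr(\pi_{b_1}\cdots\pi_{b_t}\pi_{b_1}^*\cdots\pi_{b_t}^*)$. The expectation therefore equals $N^{-1}\tr(K_1\cdots K_t\mathsf F)$, with $K_i=\sum_ap_a\chi_i(a)\pi_a\otimes\pi_a^*$. The flip also preserves the subspaces of Lemma \ref{lem:block}, so the modulus is at most $(2\sqrt\kappa)^t$.

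Finally, a permutation whose longest decreasing subsequence has length $t$ is a union of $t$ increasing subsequences. It is determined by a $t$-coloring of its positions and a $t$-coloring of its values. Hence there are at most $t^{2r}$ such permutations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $Q$ be the supremum of $q=N^{-1}\E\,x^*\rho(Y)x$ over measurable matrices $\rho(Y)\succeq0$ of unit trace. Projecting $x$ onto the line through an estimator shows that $\Err(g)\ge1-Q$. Since $Y$ has a density, convolution with a narrow Gaussian allows us to assume that $\rho$ is smooth with bounded derivatives.

For vector functions of $(x,z)$, put $\langle F,F'\rangle=N^{-1}\operatorname{Re}\E\,F^*F'$, and write $\|\cdot\|_*$ for the associated norm. The vector $\xi=\rho(Y)x$ satisfies $\|\xi\|_*^2\le q$. Hence
\begin{equation}\label{eq:bessel}
q\ge2\langle F,\xi\rangle-\|F\|_*^2\qquad\text{for every }F.
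\end{equation}
We construct test vectors whose correlation with $\xi$ is known. The constants in the $O(\cdot)$ terms below depend only on $\lambda$ and on the degrees involved.

\emph{Step 1: Wick powers.} Integrate by parts in $x$, using $\E[\bar x_if]=\E[\partial f/\partial x_i]$, and then in $z$. This gives
\begin{align*}
\E\,x^*U_r\rho x&=\E\tr(U_r\rho)+\theta N^{-1/2}\sum_\mu\E\,x^*P_\mu U_r(\partial_\mu\rho)x\\
&=\E\tr(U_r\rho)+\theta\,\E\,x^*U_{r+1}\rho x .
\end{align*}
Here $|\E\tr(U_r\rho)|\le\E\|U_r\|_F\le\sqrt{Nr!}$. The mutually orthogonal vectors $F_r=\theta^rU_rx$ thus satisfy
\begin{equation}\label{eq:Fr}
\langle F_r,\xi\rangle=q+O(N^{-1/2}),\qquad\|F_r\|_*^2=\lambda^rm_r .
\end{equation}
Take $F=q\sum_{r\le J}\lambda^{-r}F_r/r!$ in \eqref{eq:bessel} and use $m_r\le r!$. We get $q\sum_{r\le J}\lambda^{-r}/r!\le1+O(N^{-1/2})$ for every $J$, which proves part 1.

\emph{Step 2: unitary invariance.} For a matrix $H$, let
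\[
\mathcal D_H=\sum_i\big((Hx)_i\,\partial_{x_i}-(x^*H)_i\,\partial_{\bar x_i}\big).
\]
Then $\mathcal D_H(x^*Ax)=x^*[A,H]x$. Moreover, $\E\,\mathcal D_Hf=0$: for Hermitian $H$ this expresses the unitary invariance of the law of $x$, and it extends to all $H$ by linearity. Apply it with $H=\pi_a$ and $f=x^*\pi_a^*\rho(Y)x$, and integrate by parts in $z$. We obtain
\[
\E\,x^*\rho x-\E\,x^*\pi_a^*\rho\pi_ax=\theta\,\E\big[(x^*[Z,\pi_a]x)\;x^*\pi_a^*\xi\big].
\]
Put $A_a=[\pi_a^*,Z]$ and $G_a=\theta(x^*A_ax)\pi_ax$. The identity says that
\[
\langle G_a,\xi\rangle=q-q_a,\qquad q_a=N^{-1}\E\,x^*\pi_a^*\rho\pi_ax .
\]
Fix $h\geq1$, write $R=R_h$, and set
\[
c_a=\frac{w_a}{N(1-w_a)+h},\qquad V=\sum_ac_a(G_a-F_1).
\]
These weights satisfy
\begin{equation}\label{eq:ca}
\sum_ac_aw_a=R,\qquad N\sum_ac_a^2(1-w_a)\le R,\qquad\sum_ac_a^2\le\frac Rh,\qquad\sum_ac_a\le1+R .
\end{equation}
Since $\E|x^*\pi_a^*\pi_bx|^2=N+N^2\mathbf 1_{a=b}$, we have
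\[
\sum_ac_aq_a\le\frac1N\E\Big\|\sum_ac_a\pi_axx^*\pi_a^*\Big\|_F\le\sqrt{R/h}+\frac{1+R}{\sqrt N}.
\]
Therefore
\begin{equation}\label{eq:Vxi}
\langle V,\xi\rangle\ge-\sqrt{R/h}-O\big((1+R)N^{-1/2}\big).
\end{equation}

\emph{Step 3: the norm of $V$.} Because $\tr A_a=0$, we have $(x^*A_ax)x=A_ax+{:}(x^*A_ax)x{:}$. Thus $V=\theta(V_3-V_1)$, where
\[
V_3=\sum_ac_a\pi_a\,{:}(x^*A_ax)x{:}\,,\qquad V_1=\sum_ac_a\pi_aZ\pi_a^*x .
\]
The vector $V_3$ is orthogonal to every vector that is linear in $x$. By \eqref{eq:self}, $\E\tr(Z\pi_aZ\pi_a^*)=Nw_a$. This gives $\langle V,F_1\rangle=-\lambda R$ and $\E\|A_a\|_F^2=2N(1-w_a)$. The inequality $\E|\sum t_{ijk}{:}\bar x_ix_jx_k{:}|^2\le2\sum|t_{ijk}|^2$ and the orthogonality of the $\pi_a$ yield
\[
\|V_3\|_*^2\le\frac2N\,\E\Big\|\sum_ac_a\pi_a\otimes A_a\Big\|_F^2=4N\sum_ac_a^2(1-w_a)\le4R .
\]
Next, $\|V_1\|_*^2=\sum_{a,a'}c_ac_{a'}w_{a-a'}=\E|\sum_ac_a\omega(b,a)|^2$, where $b$ has law $p$. The last sum has mean $R$. To bound its variance, we split it at $S=\{a:w_a\ge1/2\}$.

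The set $S$ has at most $2N$ elements, and $\omega(b,a)$ has variance $1-w_a^2\le2(1-w_a)$. By Cauchy--Schwarz, the sum over $S$ has variance at most $4N\sum_Sc_a^2(1-w_a)$. By $p_b\le1/N$ and Parseval, the sum over $S^c$ has second moment at most $N\sum_{S^c}c_a^2\le2N\sum_{S^c}c_a^2(1-w_a)$. By Cauchy--Schwarz and \eqref{eq:ca}, the total variance is at most $6R$. Hence $\|V\|_*^2\le\lambda(R^2+10R)$.

It follows that $V+RF_1$ is orthogonal to $F_1$ and has squared norm at most $10\lambda R$. It is linear in $z$, so it is orthogonal to the other $F_r$ as well. Substitute
\[
F=q\sum_{r\le J}\lambda^{-r}F_r+\frac{q}{10\lambda}(V+RF_1)
\]
in \eqref{eq:bessel}, use \eqref{eq:Fr} and \eqref{eq:Vxi}, divide by $q$, and take the supremum over $\rho$. The result is
\begin{equation}\label{eq:master}
Q\Big[\sum_{r=0}^J\frac{2-m_r}{\lambda^r}+\frac{R}{10\lambda}\Big]\le1+\frac{\sqrt{R/h}}{5\lambda}+O\Big(\frac{1+R}{\sqrt N}\Big).
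\end{equation}
With $J=1$, we see that $R\to\infty$ forces $Q\to0$. This proves part 2.

\emph{Step 4: the sharp constant.} Pass to a subsequence along which $Q$, $\kappa$ and $R$ converge, and use the same letters for the limits. By the last observation we may assume that $R<\infty$. Note that $R\ge\kappa$. If $\kappa=0$, then $\limsup m_r\le1$ for every $r$. For $\lambda\le1$, letting $J\to\infty$ in \eqref{eq:master} then gives $Q=0$. For $\lambda>1$, we claim that
\begin{equation}\label{eq:lim}
Q\Big[\frac\lambda{\lambda-1}+\frac{0.03R}\lambda\Big]\le1+\frac{\sqrt{R/h}}{5\lambda}.
\end{equation}
If $\kappa=0$, this again follows by letting $J\to\infty$.

Suppose that $\kappa>0$, so that $\lambda\ge20$. Let $J_0$ be the largest integer with $2\sqrt\kappa\,(9/4)^{J_0}\le1/2$, and let $J=\max(J_0,10)$. Since $t\le2(3/2)^{t-2}$ for integers $t\ge2$, Lemma \ref{lem:mom} gives $\limsup m_r\le1+8\cdot4^r\kappa$ for $r\le J_0$. The choice of $J$ gives $16\kappa\,6^{J+1}>1$, and so $\sum_{r>J}\lambda^{-r}\le32\kappa(6/\lambda)^{11}$. In the limit, the sum in \eqref{eq:master} therefore falls short of $\lambda/(\lambda-1)$ by at most
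\[
\kappa\Big[\sum_{r=2}^{10}\frac{r!-1}{\lambda^r}+8\sum_{r\ge11}\Big(\frac4\lambda\Big)^r+32\Big(\frac6\lambda\Big)^{11}\Big]\le\frac{0.07\kappa}\lambda .
\]
Indeed, $\lambda$ times the bracket decreases in $\lambda$ and is below $0.068$ at $\lambda=20$. Since $\kappa\le R$, this proves \eqref{eq:lim}.

If $Q\ge1-1/\lambda$, then \eqref{eq:lim} gives $0.03(1-1/\lambda)R\le\sqrt{R/h}/5$. Hence $\kappa\le R\le C_\lambda/h$, and \eqref{eq:lim} in turn gives $Q\le1-1/\lambda+\sqrt{C_\lambda}/h$. Since $h$ is arbitrary, parts 3 and 4 follow.
\end{proof}

The next corollary applies the theorem to short windows and to smooth windows. We write $|i|$ for the circular distance from $i$ to $0$.

\begin{corollary}\label{cor:short}
Fix $\lambda>0$, and let $g$ be supported in a cube of side $W$.
\begin{enumerate}
\item If $W/W_c\to0$, then $\Err(g)\to1$.
\item Suppose that $\lambda\ge20$, or that $\lambda>1$ and $\kappa\to0$. If $\Err(g)\to1/\lambda$, then $W/W_c\to\infty$.
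\item Let $d=1$, $A=\|g-g[\cdot-1]\|$ and $B=\|(|i|g[i])_i\|$. If $AB=o(\log N)$, then $\Err(g)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $1-w_{(0,l)}=\sum_{i,j}|g[i]|^2|g[j]|^2(1-\cos(2\pi l\cdot(i-j)/n))\le CW^2|l|^2/n^2$. Thus, with absolute constants $c,C>0$,
\[
R_h\ge\frac14\sum_{|l|\le cn/W}\frac1{CNW^2|l|^2/n^2+h}.
\]
Suppose that $W\le DW_c$ along a subsequence, with $D$ fixed. For $d=1$, the terms with $|l|\le\sqrt h/D$ give $\liminf R_h\ge c/(D\sqrt h)$. For $d=2$, the terms with $|l|\ge\sqrt h$ give $\liminf R_h\ge c/D^2$. Taking $h=1$ and $D$ arbitrarily small proves part 1. For large $h$, both bounds contradict $\limsup R_h\le C_\lambda/h$, which proves part 2.

For part 3, note that $\sqrt{1-w_a}\le\|\pi_ag-g\|\le|k|A+2\pi|l|B/N$. For $t\le1$, at least $tN/(1+8\pi AB)$ points $a$ therefore satisfy $1-w_a\le t$. Consequently,
\[
R_1\ge\frac14\int_0^{1/2}\frac{tN}{1+8\pi AB}\,\frac{N\,dt}{(Nt+1)^2}\ge\frac{c\log N}{1+AB}\to\infty.\qedhere
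\]
\end{proof}

Periodized Gaussian windows have a bounded time-bandwidth product $AB$, so part 3 applies to them regardless of their width.

\subsection{Local Recovery via the Matched Filter}

We now turn to windows that attain the bound. Let
\[
\beta=\max_{k\ne0,\;l}w_{(k,l)},\qquad s=\max_{\|y\|=1}\frac1N\sum_\mu|g_\mu^*y|^4 .
\]
We call a sequence of windows \emph{coded} if:
\begin{enumerate}
\item $g$ is supported on $\{0,\dots,W-1\}^d$, where $W\le n$ and $W\to\infty$;
\item $c_0\le W^d|g[i]|^2\le1/c_0$ on this cube, for a fixed $c_0>0$;
\item $\beta\log^3W\to0$.
\end{enumerate}
In the rest of this section the windows are coded, $\lambda>1$, and $K\ge2$ is a fixed integer. The positive constants $c,C$ do not depend on $N$.

Let $\Lambda=\{0,\dots,KW-1\}^d$ if $n>4KW$, and let $\Lambda=\mathbb Z_n^d$ otherwise. We write $A_\Lambda$ for the principal submatrix of $A$ on $\Lambda$, padded with zeros when needed. Define
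\[
T_{ij}=\sum_m|g[i-m]|^2|g[j-m]|^2 .
\]
The matrix $T$ is symmetric, translation invariant and stochastic, with entries at most $CW^{-d}$. Its entries vanish for $|i-j|_\infty\ge W$ and are at least $cW^{-d}$ for $|i-j|_\infty\le W/2$. From \eqref{eq:Phi},
\begin{equation}\label{eq:split}
\Phi(\diag u)=\diag(Tu),\qquad\Phi(xx^*)=D_xTD_x^*+\Phi_1(xx^*),
\end{equation}
where $D_x=\diag x$ and $\Phi_1(X)=\sum_{a:\,k\ne0}p_a\pi_aX\pi_a^*$. Also, \eqref{eq:Phi} and Cauchy--Schwarz give
\begin{equation}\label{eq:s}
\sum_ap_a|y^*\pi_ay'|^2=\frac1N\sum_\mu|g_\mu^*y|^2|g_\mu^*y'|^2\le s\|y\|^2\|y'\|^2 .
\end{equation}
Taking $y=y'$ and separating the terms with $k=0$ shows that $s\le\beta+T_{00}\to0$. Taking $y=g$ and $y=\delta_0$ in the definition of $s$ gives $s\ge\kappa$ and $s\ge W^{-d}$.

\begin{lemma}\label{lem:norm}
We have $\|Z_\Lambda\|\le2+o_P(1)$ and $\|\Phi_1(xx^*)_\Lambda-I_\Lambda\|=o_P(1)$.
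\end{lemma}
\begin{proof}
We use the following result \cite[Theorem 1.2 and (1.10)]{BBvH}. If $X$ is a centered Gaussian Hermitian $D\times D$ matrix with $\E X^2\preceq I$ and $\E|\tr XA|^2\le\beta\|A\|_F^2$ for all $A$, then
\[
\E\|X\|\le2+C\beta^{1/4}(\log D)^{3/4}.
\]
The off-diagonal part of $Z$ has covariance tensor $\sum_{a:\,k\ne0}p_a\pi_a\otimes\pi_a^*$. It satisfies both hypotheses, and so does its submatrix on $\Lambda$, where $|\Lambda|\le CW^d$. The diagonal entries of $Z$ have variance $T_{00}\le CW^{-d}$, so their largest modulus on $\Lambda$ is $o_P(1)$. This proves the first claim.

For the second, note that $\Phi_1(I)=(1-T_{00})I$. Let $x'$ be an independent copy of $x$, and let $u=(x+x')/\sqrt2$ and $v=(x-x')/\sqrt2$. These are independent standard Gaussian vectors, and $xx^*-x'x'^*=uv^*+vu^*$. By Jensen's inequality,
\[
\E\|\Phi_1(xx^*-I)_\Lambda\|\le2\,\E\Big\|\sum_{i,j}u_i\bar v_jA_{ij}\Big\|,\qquad A_{ij}=\Phi_1(\delta_i\delta_j^*)_\Lambda .
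\]
At most $CW^d$ values of $i$ and of $j$ contribute. We apply the iterated noncommutative Khintchine inequality \cite[Theorem 2.4]{BLNvH} to real and imaginary parts. It bounds the last expectation by $C\log W$ times the largest of
\[
\Big\|\sum A_{ij}A_{ij}^*\Big\|^{1/2},\quad\Big\|\sum A_{ij}^*A_{ij}\Big\|^{1/2},\quad\Big\|\sum\delta_i\delta_j^*\otimes A_{ij}\Big\|,\quad\Big\|\sum\delta_j\delta_i^*\otimes A_{ij}\Big\|.
\]
Removing the restriction to $\Lambda$ can only increase these norms. The first two sums then equal $N\sum_{a:\,k\ne0}p_a^2\,I\preceq\beta I$. The nonzero eigenvalues of the third are among the $w_a$ with $k\ne0$, so its norm is at most $\beta$. The fourth equals $\mathsf F\sum_{a:\,k\ne0}p_a\pi_a\otimes\pi_a^*$, whose norm is at most $2\sqrt\beta$ by Lemma \ref{lem:block}. The claim follows because $\sqrt\beta\log W\to0$.
\end{proof}

\begin{lemma}\label{lem:word}
Fix $r$, and let $A=D_0ZD_1\cdots ZD_r$ with deterministic diagonal matrices $0\preceq D_i\preceq I$. Let $[A]$ be the sum of the terms given by non-crossing pairings in Wick's formula for $\E A$. Each such term is diagonal with entries in $[0,1]$. If $u,u'$ are deterministic vectors with Euclidean norms at most $C$ and entries of modulus at most $CW^{-d/2}$, then
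\[
\E\big|(u\circ x)^*A(u'\circ x)-u^*[A]u'\big|^2\le C_r\,s .
\]
\end{lemma}
\begin{proof}
The first assertion follows by removing innermost pairs one at a time, using $\Phi(\diag u)=\diag(Tu)$. By \eqref{eq:two}, each pair in Wick's formula can be represented either by $(P_\mu,P_\mu)$ or by the random unitary matrices $(\pi_a,\pi_a^*)$. In particular, every term is an average of contractions.

In a pairing with a crossing, use the first representation for two crossing pairs and the second for all other pairs. An entry of this term is an average of expressions
\[
\frac1{N^2}\sum_{\mu,\nu}(y^*g_\mu)(g_\mu^*B_1g_\nu)(g_\nu^*B_2g_\mu)(g_\mu^*B_3g_\nu)(g_\nu^*y'),
\]
with $\|y\|,\|y'\|,\|B_i\|\le1$. Give each index $\mu$ the mass $1/N$. For $\|y\|\le1$, the function $\mu\mapsto g_\mu^*y$ has $L^2$ norm at most $1$ and $L^4$ norm at most $s^{1/4}$. By H\"older's inequality, the kernel formed by the three middle factors has absolute row and column integrals at most $\sqrt s$. Schur's test bounds the expression by $\sqrt s$. Hence $|\E A_{ii}-[A]_{ii}|\le C_r\sqrt s$.

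The variance of $A_{ii}$ is a sum over pairings in which some pair links $A_{ii}$ to its conjugate. After conditioning on the other pairs, \eqref{eq:s} and Cauchy--Schwarz bound each term by $s$. Thus $\E|A_{ii}-[A]_{ii}|^2\le C_rs$.

Given $Z$, the quadratic form has mean $\sum_i\bar u_iu'_iA_{ii}$ and variance at most $\|u\|_\infty^2\sum_j|u_j'|^2\|A\delta_j\|^2$. The expectation of this variance is at most $C_rW^{-d}\le C_rs$, and the lemma follows.
\end{proof}

For $j\in\mathbb Z_n^d$, let $y_j$ be a unit eigenvector of $M_{\Lambda+j}$ for its largest eigenvalue. Set $y_j=0$ if that eigenvalue is not simple. The next lemma shows that these local estimates are nearly optimal and that neighboring ones reveal their relative phase.

\begin{lemma}\label{lem:local}
For every $\eta>0$, there are a fixed $K$ and deterministic vectors $v\ge0$, supported on $\Lambda$ and symmetric about its center, such that
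\[
\|v\|_\infty\le CW^{-d/2},\qquad q_0:=\|v\|^2\ge1-1/\lambda-\eta,
\]
and the following holds. Let $v_j=v[\cdot-j]$ and $b_j=v_j\circ x$. Uniformly in $j,j'$ with $|j-j'|_\infty\le W$:
\begin{enumerate}
\item the two largest eigenvalues of $M_{\Lambda+j}$ differ by at least $c$, with probability tending to one;
\item $|b_j^*y_j|=q_0+o_P(1)$;
\item $\zeta_{jj'}:=(b_j^*y_j)(y_j^*y_{j'})(y_{j'}^*b_{j'})=c_{jj'}+o_P(1)$, with deterministic real numbers $c_{jj'}\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The weights.} For $t>2$, define a diagonal matrix on $\Lambda$ and a scalar by
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\sum_{r\ge0}t^{-r-1}[(Z_\Lambda)^r],\qquad\gamma(t)=\sum_{r\ge0}\mathrm{Cat}_r\,t^{-2r-1}=\frac{t-\sqrt{t^2-4}}2,
\end{equation}
where $\mathrm{Cat}_r$ are the Catalan numbers. By Lemma \ref{lem:word}, the diagonal entries of $\Gamma(t)$ lie in $[1/t,\gamma(t)]$, and those of $-\Gamma'(t)$ lie in $[1/t^2,|\gamma'(t)|]$. At $t_*=\theta+1/\theta$ we have $\gamma=1/\theta$ and $|\gamma'|=1/(\lambda-1)$. Fix $t_1\in(2,t_*)$ such that $1/(\lambda|\gamma'(t_1)|)\ge1-1/\lambda-\eta$.

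Let $f(t)$ be the Perron eigenvalue of $\theta T_\Lambda\Gamma(t)$. It is continuous, and $f(t_*)\le1$. Choose $r_0$ so that $S_0=\theta\sum_{r\le r_0}\mathrm{Cat}_rt_1^{-2r-1}>1$. At sites farther than $r_0W$ from the complement of $\Lambda$, every non-crossing term with at most $r_0$ pairs equals $1$. If $\Lambda$ is the whole torus, then $f(t_1)\geq S_0$. Otherwise, testing $\theta\Gamma^{1/2}T_\Lambda\Gamma^{1/2}$ on the indicator of these sites gives
\[
f(t_1)\ge S_0\Big(1-\frac2{K-2r_0}\Big)^d .
\]
Fix $K>2r_0+2$ so large that the right side exceeds $1$. Then $f(t)=1$ for some $t\in[t_1,t_*]$. Define $\psi>0$ and $v$ by
\begin{equation}\label{eq:psi}
\psi=\theta T_\Lambda\Gamma(t)\psi,\qquad-\psi^*\Gamma'(t)\psi=1,\qquad v=\Gamma(t)\psi .
\end{equation}
These vectors are symmetric by the uniqueness of the Perron vector. Since $\psi=\theta T_\Lambda v$, we have $1\le|\gamma'(t_1)|\|\psi\|^2\le\lambda|\gamma'(t_1)|q_0$. This is the required bound on $q_0$.

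By the bounds on $T$, a power of $T_\Lambda$ whose exponent depends only on $K$ has all entries in $[cW^{-d},CW^{-d}]$. The same is then true of $\theta T_\Lambda\Gamma(t)$. Hence $cW^{-d/2}\le\psi\le CW^{-d/2}$ on $\Lambda$. Conjugating $\theta T_\Lambda\Gamma(t)$ by $\diag\psi$ gives a stochastic matrix, a fixed power of which has entries at least $c/|\Lambda|$. By Doeblin's bound, its other eigenvalues are at most $1-c$. The bounds on $\Gamma$ and $\Gamma'$ now give a constant $c'>0$ such that $t'=t-c'\geq(2+t_1)/2$ and the second eigenvalue of $\theta T_\Lambda\Gamma(t')$ is at most $1-c/2$.

\emph{The eigenvector.} By \eqref{eq:split} and Lemma \ref{lem:norm},
\[
M_\Lambda=\theta I_\Lambda+H+o_P(1),\qquad H=Z_\Lambda+\theta D_xT_\Lambda D_x^* .
\]
Write $T_\Lambda=BB^*$, where $B_{im}=|g[i-m]|^2$ for $i\in\Lambda$. The matrix $B$ has at most $CW^d$ nonzero columns. After multiplication by $W^{d/2}$, each column satisfies the hypotheses of Lemma \ref{lem:word}. Also $\E\|D_xB\|_F^2=\tr T_\Lambda\le C$.

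Let $G(\tau)=(\tau I_\Lambda-Z_\Lambda)^{-1}$ for $\tau\in\{t,t'\}$. By Lemma \ref{lem:norm}, with probability tending to one its Neumann series converges at a fixed geometric rate. We may therefore apply Lemma \ref{lem:word} term by term. Summing the squared errors over pairs of columns of $B$, we get
\begin{equation}\label{eq:BS}
\|B^*D_x^*G(\tau)D_xB-B^*\Gamma(\tau)B\|=o_P(1).
\end{equation}
The matrix $t'I_\Lambda-H$ is congruent to $I_\Lambda-\theta G(t')^{1/2}D_xBB^*D_x^*G(t')^{1/2}$. By \eqref{eq:BS} and the choice of $t'$, with probability tending to one $H$ has at most one eigenvalue in $[t',\infty)$.

Put $\tilde y=G(t)(\psi\circ x)$ and $u=\theta B^*\Gamma(t)\psi$. By \eqref{eq:psi}, $Bu=\psi$ and $\theta B^*\Gamma(t)Bu=u$, and $\|u\|\le C$. Therefore
\[
(tI_\Lambda-H)\tilde y=D_xB\big(u-\theta B^*D_x^*G(t)D_xBu\big)=o_P(1).
\]
Applying Lemma \ref{lem:word} to the series for $G(t)^2$ and $G(t)$ gives
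\[
\|\tilde y\|^2=-\psi^*\Gamma'(t)\psi+o_P(1)=1+o_P(1),\qquad b_0^*\tilde y=q_0+o_P(1).
\]
Thus the largest eigenvalue of $H$ is $t+o_P(1)$, and $y_0y_0^*=\tilde y\tilde y^*+o_P(1)$. The law of $(x,M)$ is translation invariant, so parts 1 and 2 follow for all $j$.

Finally, let $\tilde y_j$ and $\psi_j$ be the corresponding vectors for $\Lambda+j$. Expand both resolvents in $\tilde y_j^*\tilde y_{j'}$. By Lemma \ref{lem:word}, this inner product equals a deterministic series of nonnegative terms, up to $o_P(1)$. The first term is $t^{-2}\psi_j^*\psi_{j'}\ge c$. This proves part 3.
\end{proof}

\subsection{Global Recovery via Least-Squares Phase Alignment}

Each $y_j$ carries its own unknown phase. To align these phases, let $\mathcal V=\{0,W,\dots,(m-1)W\}^d$, with $m=\lceil n/W\rceil$. We view $\mathcal V$ as a grid graph without wrap-around edges. For $j\in\{0,\dots,n-1\}^d$, let $\bar j\in\mathcal V$ be obtained by rounding each coordinate down. The procedure is given in Algorithm \ref{alg}, where we use the convention $\arg0=0$.

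\begin{algorithm}[ht]
\caption{Recovery by matched filtering and LS phase alignment}\label{alg}
\textbf{Input:} The measurements \eqref{eq:meas}, the window $g$, and $K$, $v$ from Lemma \ref{lem:local}.\\
\textbf{Output:} An estimate $\hat x$.
\begin{enumerate}
\item Compute $M$ from \eqref{eq:M} and the local eigenvectors $y_j$. If $\Lambda=\mathbb Z_n^d$, return $\sqrt{q_0N}\,y_0$.
\item On the edges of $\mathcal V$, choose real numbers $\alpha_{jj'}=-\alpha_{j'j}\equiv\arg(y_j^*y_{j'})\pmod{2\pi}$. For $d=2$, choose them so that the sum around each grid square lies in $(-\pi,\pi]$.
\item Find $\hat\phi\in\mathbb R^{\mathcal V}$ minimizing $\sum_{\{j,j'\}}(\hat\phi_{j'}-\hat\phi_j-\alpha_{jj'})^2$, where the sum is over edges.
\item For $j\notin\mathcal V$, set $\hat\phi_j=\hat\phi_{\bar j}+\arg(y_{\bar j}^*y_j)$.
\item Return $\hat x=\sum_{j\in\mathbb Z_n^d}e^{-\ii\hat\phi_j}\,v_j\circ y_j$.
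\end{enumerate}
\end{algorithm}

Step 2 is always possible: fix the horizontal edges and the leftmost vertical edges, and determine the other vertical edges from left to right. The algorithm uses FFTs, at most $N$ eigenvector computations and one linear LS problem. The weights $v$ do not depend on the data. They are obtained from \eqref{eq:Gamma} and \eqref{eq:psi} by a one-dimensional search in $t$.

\begin{theorem}\label{th:upper}
Fix $\lambda>1$ and $\eta>0$. Suppose that the windows are coded, and that
\begin{equation}\label{eq:cond}
sN/W\to0\quad\text{if }d=1,\qquad s\log N\to0\quad\text{if }d=2 .
\end{equation}
Then the output of Algorithm \ref{alg} satisfies
\[
\limsup\frac1N\,\E\min_\phi\|x-e^{\ii\phi}\hat x\|^2\le\frac1\lambda+\eta .
\]
Consequently, $\Err(g)\to1/\lambda$.
\end{theorem}
\begin{proof}
If $\Lambda=\mathbb Z_n^d$, then $v$ is constant and the bound follows from part 2 of Lemma \ref{lem:local}. Assume that $n>4KW$. Let $\phi_j=\arg(b_j^*y_j)$. Whenever $\zeta_{jj'}\ne0$,
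\begin{equation}\label{eq:edge}
\arg(y_j^*y_{j'})\equiv\phi_{j'}-\phi_j+\arg\zeta_{jj'}\pmod{2\pi}.
\end{equation}
Call an edge \emph{good} if $\zeta_{jj'}\ne0$ and $|\arg\zeta_{jj'}|\le\pi/6$. Put $\varepsilon_{jj'}=\arg\zeta_{jj'}$ on good edges, and $\varepsilon_{jj'}=0$ on the others.

\emph{Step 1: the edge errors have mean zero.} Let $\mathsf J$ be the point reflection of $\mathbb Z_n^d$ that exchanges $\Lambda+j$ and $\Lambda+j'$. It conjugates $\pi_a$ to a unimodular multiple of $\pi_{-a}$, and $p_{-a}=p_a$. By \eqref{eq:two} and \eqref{eq:Phi}, $(\mathsf Jx,\mathsf JM\mathsf J^*)$ has the same law as $(x,M)$, even when $g$ is not symmetric. The reflection also exchanges $v_j$ and $v_{j'}$, so it replaces $\zeta_{jj'}$ by its conjugate. Hence $\E\varepsilon_{jj'}=0$.

\emph{Step 2: concentration.} Fix an edge. Let $\Omega$ be the set of $(x,z)$ on which $|\zeta_{jj'}-c_{jj'}|\le c_{jj'}/4$ and, for both $i=j$ and $i=j'$, the two largest eigenvalues of $M_{\Lambda+i}$ differ by at least $c$, $\|b_i\|\le C$, and $\|\Phi(xx^*)_{\Lambda+i}\|\le C$. By Lemmas \ref{lem:norm} and \ref{lem:local} and Markov's inequality, the constants can be chosen so that $\mathbb P(\Omega)\ge1/2$ for large $N$. Let $\Omega'$ be the Euclidean neighborhood of $\Omega$ of radius $\delta/\sqrt s$, where $\delta\le1$ is a small constant. Gaussian concentration gives $\mathbb P(\Omega')\ge1-Ce^{-c/s}$.

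By the definition of $s$, the linear map $z\mapsto Z$ satisfies $\|Z\|\le\sqrt s\|z\|$. Write $\Phi(xx^*)_{\Lambda+i}=A(x)A(x)^*$, where $A(x)$ has the columns $\sqrt{p_a}\,\pi_ax$ restricted to $\Lambda+i$. The map $A$ is linear, and $\|A(x)\|\le\sqrt s\|x\|$ by \eqref{eq:s}. Also $\|v_i\circ x\|\le C\sqrt s\|x\|$. It follows that $A(x)$ and $b_i$ are bounded on $\Omega'$, and that $M_{\Lambda+i}$ and $b_i$ are $C\sqrt s$-Lipschitz there.

For small $\delta$, the eigenvalue gaps remain at least $c/2$ on $\Omega'$. By the Davis--Kahan theorem, $y_iy_i^*$ is then $C\sqrt s$-Lipschitz on $\Omega'$, and so is $\zeta_{jj'}$. After decreasing $\delta$, we have $|\zeta_{jj'}-c_{jj'}|\le c_{jj'}/2$ on $\Omega'$. On this set the edge is therefore good and $\varepsilon_{jj'}$ is $C\sqrt s$-Lipschitz. Extend it from $\Omega'$ to a bounded function on the whole space with the same Lipschitz constant. The Gaussian Poincar\'e inequality, applied to the extension, gives
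\begin{equation}\label{eq:conc}
\mathbb P(\text{the edge is not good})\le Ce^{-c/s},\qquad\operatorname{Var}\varepsilon_{jj'}\le Cs+Ce^{-c/s}\le Cs .
\end{equation}

\emph{Step 3: the LS error.} By \eqref{eq:cond} and \eqref{eq:conc}, all of the at most $2m^d$ edges are good with probability tending to one. On this event, \eqref{eq:edge} shows that the sum of $\alpha-\varepsilon$ around a grid square is a multiple of $2\pi$. Its modulus is at most $\pi+4\pi/6$, so it is zero. We can thus choose real representatives of the $\phi_j$ such that $\alpha=\nabla\phi+\varepsilon$, where $\nabla$ is the gradient on $\mathcal V$. For $d=1$ this is immediate. Hence
\[
\hat\phi-\phi=\nabla^\dagger\varepsilon+\phi_*\mathbf 1
\]
for some random $\phi_*\in\mathbb R$, where $\dagger$ denotes the pseudoinverse.

The variable $\varepsilon_{jj'}$ depends only on the entries of $x$, and on the $z_\mu$, whose position lies within $CW$ of $j$. It is therefore uncorrelated with all but $C$ of the other edge errors. By Steps 1 and 2, $\E\,\varepsilon\varepsilon^{\mathsf T}\preceq CsI$. The eigenvalues of the grid Laplacian $\nabla^{\mathsf T}\nabla$ are $\sum_{i\le d}4\sin^2(\pi k_i/2m)$, with $0\le k_i<m$. Consequently,
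\[
m^{-d}\,\E\|\nabla^\dagger\varepsilon\|^2\le Cs\,m^{-d}\tr(\nabla^{\mathsf T}\nabla)^\dagger\le\begin{cases}Csm,&d=1,\\ Cs\log m,&d=2.\end{cases}
\]
This tends to zero by \eqref{eq:cond}. Each grid point equals $\bar j$ for at most $W^d$ sites $j$, and $\arg\zeta_{\bar jj}=o_P(1)$ uniformly by Lemma \ref{lem:local}. Using \eqref{eq:edge} once more, we obtain
\[
\frac1N\sum_{j}\E\big|e^{\ii(\phi_j-\hat\phi_j+\phi_*)}-1\big|^2\to0 .
\]

\emph{Step 4: the estimation error.} We have $x^*\hat x=\sum_j|b_j^*y_j|\,e^{\ii(\phi_j-\hat\phi_j)}$. The variables $|b_j^*y_j|$ are bounded in $L^2$ and equal $q_0+o_P(1)$. Hence $N^{-1}\E|x^*\hat x|=q_0+o(1)$. Since $\sum_jv_j[i]^2=q_0$ for every $i$, Cauchy--Schwarz gives $\|\hat x\|^2\le q_0\sum_j\|y_j\|^2\le q_0N$. The relative error is therefore at most
\[
1+q_0-2q_0+o(1)\le1/\lambda+\eta+o(1).
\]
Finally, $\eta$ is arbitrary and $\kappa\le s\to0$, so Theorem \ref{th:lower} gives $\Err(g)\to1/\lambda$.
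\end{proof}

\section{Optimal Windows}\label{sec:win}

It remains to find windows that satisfy \eqref{eq:cond} as soon as $W/W_c\to\infty$. It suffices to give the rectangular window a cubic phase. For a prime $5\le W\le n/2$, the \emph{cubic-phase window} is
\[
g[i]=W^{-d/2}\,e\big((i_1^3+\dots+i_d^3)/W\big),\qquad i\in\{0,\dots,W-1\}^d,
\]
extended by zero.

\begin{lemma}\label{lem:cubic}
The cubic-phase window satisfies $\beta\le C/W$ and $s\le CW^{-d}$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
We use the classical bound for incomplete Gauss sums, which goes back to Hardy and Littlewood; see \cite{FJK}. If $\gcd(b,W)=1$, $t\in\mathbb R$, and $\mathcal I$ is an interval of at most $W$ integers, then
\[
\Big|\sum_{i\in\mathcal I}e(bi^2/W+ti)\Big|\le C\sqrt W .
\]
Let $d=1$. For $0<|k|<W$, the number $Wg^*\pi_{(k,l)}g$ is such a sum with $b=-3k$, up to a unimodular factor. For $|k|\ge W$ it is zero. Thus $\beta\le C/W$ and $s\le\beta+1/W$.

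For $d=2$, the window is the tensor square of the one-dimensional window, so again $\beta\le C/W$. The quantity $s^{1/4}$ is the $\ell^2\to L^4$ norm of the STFT. By Minkowski's integral inequality, this norm is at most the square of the one-dimensional norm. Hence $s\le C/W^2$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\lambda>0$ and $d\in\{1,2\}$.
\begin{enumerate}
\item Let $g$ be the cubic-phase window, with $W\to\infty$. If $\lambda\le1$, then $\Err(g)\to1$. If $\lambda>1$, then $\Err(g)\to1/\lambda$ if and only if $W/W_c\to\infty$.
\item For $W\le n$, let $\mathcal E_W$ be the infimum of $\Err(g)$ over all windows supported in a cube of side $W$. If $\lambda\ge20$, then
\[
\mathcal E_W\to1/\lambda\quad\text{if and only if}\quad W/W_c\to\infty .
\]
In particular, for $\lambda\ge20$ the infimum over all windows tends to $1/\lambda$.
\item If $W/W_c\to0$, then $\mathcal E_W\to1$.
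\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:cubic}, cubic-phase windows with $W\to\infty$ are coded and have $\kappa\to0$. They satisfy \eqref{eq:cond} when $W/W_c\to\infty$. Part 1 follows from Theorems \ref{th:lower} and \ref{th:upper} and Corollary \ref{cor:short}.

For the upper bound in part 2, take the cubic-phase window whose side is a prime in $[W/4,W/2]$. The remaining statements follow by applying Theorem \ref{th:lower} and Corollary \ref{cor:short} to windows with $\Err(g)\le\mathcal E_W+1/N$.
\end{proof}

For short windows, far fewer than $N^2$ measurements are needed. Let $W\le n/2$, and suppose that only $n_0\ge2W-1$ equispaced frequencies per axis are measured at each position. Sums of two differences of indices in the window have coordinates of modulus at most $2W-2$, so no aliasing occurs in \eqref{eq:two}. Both identities there remain valid with $1/n_0^d$ in place of $1/N$. The sufficient statistic then has the law \eqref{eq:M} with $\lambda=n_0^d/\sigma^2$, and the results above apply with this value of $\lambda$.

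\section{Conclusion}\label{sec:con}

We determined the asymptotically optimal error for recovering a Gaussian signal from its STFT magnitude in additive Gaussian noise. For cubic-phase windows it equals $\min(1,1/\lambda)$ once the window side is much larger than $\sqrt N$ in one dimension, or $\sqrt{\log N}$ in two. An efficient algorithm comes arbitrarily close to it. For $\lambda\ge20$, neither the error nor the order of the window length can be improved by any other window.

For $\lambda<20$ and windows whose $\kappa$ does not tend to zero, our general lower bound is only $1-e^{-1/\lambda}$. We expect that $\min(1,1/\lambda)$ remains a lower bound in this range, but we have not proved it. The exact error when $W$ is comparable to $W_c$, hops $L>1$, and other signal distributions are also left open.

\end{document}
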